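# Nonhermitean Random Matrix Models: the Limits of Conformal Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be bounded free hermitean variables. When $Y$ is semicircular, the exterior of the spectrum of $X+iY$ is known to be a conformal image of the exterior of the spectrum of $X+Y$. We show that no other nonconstant $Y$ has this property for all $X$, even with homeomorphisms in place of conformal maps. When $Y$ is a Wishart variable, the numbers of hermitean cuts and of nonhermitean islands can be prescribed independently by the choice of $X$. A comparison of sizes does survive: for centered $X$ and $Y$, the spectral radius of $X+iY$ is at least $(\sqrt2-1)\|X+Y\|$, and this constant is optimal. The results concern the spectra of the limiting ($N=\infty$) operators.

## 1. Introduction

Open quantum systems are often modelled by large matrices $X+iY$ whose hermitean parts are randomly rotated against each other. The spectrum of such a model forms islands in the complex plane. These are much harder to locate than the cuts of the hermitean analogue $X+Y$, so one would like to read the former from the latter.

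Janik, Nowak, Papp, Wambach and Zahed [1] found that for a Gaussian $Y$ of unit variance the transformation
$$w=z-2G_{X+Y}(z)\tag{1}$$
takes the exterior of the cuts onto the exterior of the islands. Here $G$ is the Green's function. They applied this to resonance scattering with a Gaussian Hamiltonian, and an extension to non-Gaussian ensembles was suggested in [2, Sec. 3.5]. Hall and Ho established the Gaussian case for the Brown measure [3] and for the spectrum [4]. Beyond that case, there are general algorithms [5,6], a resolvent criterion due to Lehner [7], and solutions for two projectors [8] and for a Wishart $Y$ [9]. To our knowledge, it has not been decided which other ensembles admit a counterpart of (1), and no general lower bound on the extent of the islands in terms of the cuts has been given.

In this paper we settle both points for bounded free variables. The Gaussian is the only nonconstant ensemble for which cuts and islands always correspond, and for centered variables we find the best general inequality between their sizes. Section 2 recalls the factorization of the free resolvent. In section 3 we parametrize the exterior of the spectrum at weak coupling. In section 4 we construct, for every nonconstant non-Gaussian $Y$, models with different numbers of cuts and islands (Theorem 1). Section 5 contains a hermitean estimate, which section 6 turns into the optimal lower bound on the nonhermitean radius (Theorem 2). Section 7 discusses the scope of the results.

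## 2. Green's Functions and Subordination

We work directly at $N=\infty$. Thus $X$ and $Y$ are free hermitean elements of a von Neumann algebra with a faithful normal tracial state $\tau$ [10]. All spectra below depend only on their two laws. "Gaussian" means semicircular, and "centered" means of trace zero. We write ${\rm sp}(a)$ for the spectrum, $r(a)$ for the spectral radius, and
$$G_a(z)=\tau\big((z-a)^{-1}\big),\qquad \|a\|_2^2=\tau(a^*a).$$
The R-transform is defined for small $g$ by $G_a(1/g+R_a(g))=g$.

The *exterior* $D(a)$ is the unbounded component of $\mathbb C\setminus{\rm sp}(a)$. The components of $\mathbb C\setminus D(a)$ are the *islands* of $a$, or its *cuts* when $a$ is hermitean.

The Brown measure [11] plays the role of the eigenvalue distribution. It is a probability measure $\nu_a$ on ${\rm sp}(a)$ with $G_a(z)=\int (z-\zeta)^{-1}d\nu_a(\zeta)$ off the spectrum. If there are finitely many islands, each has positive mass, namely the trace of its nonzero Riesz idempotent.

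We use one result of Haagerup and Larsen [12, Prop. 4.1], with its complement in [7, Cor. 4.2]. If $\alpha,\beta$ are centered and $*$-free, then $r(\alpha\beta)=\|\alpha\|_2\|\beta\|_2$. If this number equals one, then $1-\alpha\beta$ is not invertible.

Let $b=\lambda Y$ with $\lambda\in\{1,i\}$, and $K(z)=(z-X-b)^{-1}$. For $\omega\notin{\rm sp}(X)$ and $\Sigma\in\mathbb C$, put
$$g=G_X(\omega),\quad L=1+g(\Sigma-b),\quad \alpha=(\omega-X)^{-1}-g,\quad \beta=(b-\Sigma)L^{-1}.$$
Call $(\omega,\Sigma)$ *admissible* if $L$ is invertible and $\tau(\beta)=0$. With $z=\omega+\Sigma$, multiplying out gives Haagerup's factorization [13,7],
$$z-X-b=(\omega-X)(1-\alpha\beta)L.\tag{2}$$

Let $q=\|\alpha\|_2\|\beta\|_2$ for an admissible pair. If $q=1$, then $z\in{\rm sp}(X+b)$. If $q<1$, then $z\notin{\rm sp}(X+b)$, and since $L^{-1}=1+g\beta$,
$$K(z)=(1+g\beta)\sum_{k\ge0}(\alpha\beta)^k\,(g+\alpha).$$
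In that case freeness gives, for the conditional expectations onto the algebras of $X$ and $Y$,
$$E_XK(z)=(\omega-X)^{-1},\qquad E_YK(z)=gL^{-1}.\tag{3}$$

When $g\ne0$ we also use the symmetric notation $F=1/g$, $\omega_1=\omega$, $\omega_2=F+\Sigma$. Then $gL^{-1}=(\omega_2-b)^{-1}$, and admissibility means that $\omega_2\notin{\rm sp}(b)$ and $G_b(\omega_2)=g$. Set
$$\alpha_1=F(\omega_1-X)^{-1}-1,\quad \alpha_2=F(\omega_2-b)^{-1}-1,\quad \phi_j=\|\alpha_j\|_2^2,\quad c_j=\tau(\alpha_j^2).$$
Note that $q^2=\phi_1\phi_2$ and $|c_j|\le\phi_j$.

**Lemma 1.** *Let $U\subset D(X+b)$ be a domain that contains all large $z$ and no zero of $G_{X+b}$. Put $F=1/G_{X+b}$. There are holomorphic functions $\omega_1,\omega_2$ on $U$, avoiding ${\rm sp}(X)$ and ${\rm sp}(b)$ respectively, such that*
$$G_X(\omega_1)=G_b(\omega_2)=1/F,\qquad \omega_1+\omega_2=z+F,\qquad \phi_1\phi_2<1,\tag{4}$$
$$\omega_1'=\frac{1+c_2}{1-c_1c_2},\qquad \omega_2'=\frac{1+c_1}{1-c_1c_2}.\tag{5}$$
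*At infinity $\alpha_j=O(1/z)$. If $X$ and $Y$ are centered, then $\omega_1,\omega_2$ and $F$ are all $z+O(1/z)$.*

*Proof.* For large $\omega$, take $\Sigma=R_b(G_X(\omega))$. The pair is admissible, $\alpha_j=O(1/\omega)$, and $z=\omega+\Sigma$ covers all large $z$. This gives (3), (4) and the asymptotics near infinity. Taking traces in
$$(\omega_1-X)E_XK=1,\qquad(\omega_2-b)E_YK=1\tag{6}$$
yields $\omega_1=F(1+\tau(XK))$ and $\omega_2=F(1+\tau(bK))$.

These formulas extend $\omega_1,\omega_2$ to $U$, where (6) and the equalities in (4) persist by analytic continuation. The pair therefore stays admissible. On $U$ the function $q$ is continuous and never equals one, so $q<1$.

Finally, $(1/G_X)'(\omega_1)=1+c_1$, and likewise for $b$. Differentiating (4) gives $(1+c_1)\omega_1'=(1+c_2)\omega_2'=\omega_1'+\omega_2'-1$, which is (5). ∎

## 3. Conformal Mapping at Weak Coupling

Let $Y$ be centered with unit variance and free cumulants $\kappa_n$. Put
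$$R(g)=R_Y(g)=g+\sum_{n\ge3}\kappa_ng^{n-1},\qquad u(g)=\frac{R(g)-R(\bar g)}{g-\bar g}.$$
Near zero, $u$ is real valued and real analytic, with $u=R'$ on the real axis. Fix $\delta<1/2$ so small that, in a neighbourhood of $|g|\le\delta$, the series converges, $1+g(R(g)-Y)$ is invertible, the defining relation of $R$ holds, and $1/2<u<2$.

Suppose that $|G_X|\le\delta$ off ${\rm sp}(X)$, and define there
$$I(\omega)=\tau\big(|\omega-X|^{-2}\big),\qquad J_\lambda(\omega)=u(\lambda G_X(\omega))\,I(\omega).$$
Let $\Omega_\lambda$ be the unbounded component of $\{\omega\notin{\rm sp}(X):J_\lambda(\omega)<1\}$. The following parametrization is modelled on the Gaussian [14,3] and Wishart [9] cases.

**Lemma 2.** *Under these assumptions, $\Psi_\lambda(\omega)=\omega+\lambda R(\lambda G_X(\omega))$ maps $\Omega_\lambda$ conformally onto $D(X+\lambda Y)$.*

*Proof.* Put $v=\lambda g$ and $\Sigma=\lambda R(v)$. The pair $(\omega,\Sigma)$ is admissible. This includes $g=0$, where $\beta=\lambda Y$. For nonreal $v$ we have $L=v(B-Y)$ with $B=1/v+R(v)$, so
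$$1+|g|^2\|\beta\|_2^2=\|L^{-1}\|_2^2=-\frac{{\rm Im}\,v}{|v|^2\,{\rm Im}\,B}=\frac1{1-|g|^2u(v)}.$$
By continuity $\|\beta\|_2^2=u(v)/(1-|g|^2u(v))$ for all $|v|\le\delta$. Since $\|\alpha\|_2^2=I-|g|^2$,
$$1-q^2=\frac{1-J_\lambda}{1-|g|^2u(v)}.\tag{7}$$
Hence $\Psi_\lambda$ maps $\Omega_\lambda$ into $D=D(X+\lambda Y)$. It is injective by (3), so its image is open.

The image is also closed in $D$. Let $\Psi_\lambda(\omega_k)\to z\in D$. Since $\Psi_\lambda(\omega)-\omega$ is bounded, we may assume $\omega_k\to\omega$. By (3) the norms $\|(\omega_k-X)^{-1}\|$ are bounded, so $\omega\notin{\rm sp}(X)$ and $J_\lambda(\omega)\le1$. Equality would give $q=1$ and put $z$ in the spectrum. Thus $\omega\in\Omega_\lambda$. ∎

• *Gaussian Ensemble*

Here $R(g)=g$ and $u\equiv1$, and admissibility requires only $|g|<1$. For nonconstant $X$ this holds wherever $I\le1$, so the proof needs no smallness assumption. The domain $\Omega_\lambda$ does not depend on $\lambda$, and $\Psi_i\circ\Psi_1^{-1}$ is the transformation (1). For constant $X$, both spectra are segments.

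## 4. Cuts and Islands

For any other nonconstant $Y$, the function $u$ takes different values on the two axes. We now turn this difference into a change of topology.

**Theorem 1.** *Let $Y$ be bounded, hermitean, nonconstant and not semicircular. Let $n\ge3$ be the first index with $\kappa_n(Y)\neq0$. Let $k,l\ge1$ be integers, and if $n$ is even assume that $\kappa_n(Y)(l-k)\ge0$. Then there is a bounded hermitean $X$, free from $Y$, such that $X+Y$ has exactly $k$ cuts and $X+iY$ has exactly $l$ islands. The law of $X$ can be taken arbitrarily close, in total variation, to a semicircle law of sufficiently large variance.*

Homeomorphic plane domains have the same connectivity. So for nonconstant $Y$, the exteriors $D(X+Y)$ and $D(X+iY)$ are homeomorphic for all free hermitean $X$ **if and only if** $Y$ is semicircular.

*Proof.* By a shift and a common dilation, we may normalize $Y$ as in section 3. For real $g$,
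$$u(g)-u(ig)=\big(n-1-{\rm Im}\,i^{\,n-1}\big)\kappa_ng^{n-2}+O(g^{n-1}).\tag{8}$$
The bracket is positive. Shrink $\delta$ so that (8) has the sign of $\kappa_ng^n$ for real $g$ with $0<|g|\le\delta$.

The law $\mu$ of $X$ will be a finite mixture of semicircle laws, all of the same half-width $h\ge2/\delta$. Any such mixture has density at most $1/h$ and $|G_X|\le2/h$, so Lemma 2 applies. It remains to count the components of $\mathbb C\setminus\Omega_\lambda$.

*Step 1. If $h$ is large enough, depending only on $Y$, every component of $\mathbb C\setminus\Omega_\lambda$ meets ${\rm sp}(X)$.*

Let $I_4=\int|\omega-t|^{-4}d\mu(t)$. Off ${\rm sp}(X)$ we have
$$\Delta I=4I_4,\qquad|\nabla I|\le2\sqrt{II_4},\qquad|G_X'|\le I.$$
If $C$ bounds $|\nabla u|$ and $|\Delta u|$ on $|g|\le\delta$, it follows that
$$\Delta J_\lambda\ge2I_4-4C\sqrt{I^3I_4}-CI^3 .$$
Splitting the integral for $I$ at $|t-{\rm Re}\,\omega|=\ell$ gives $I\le\sqrt{2\ell I_4/h}+2/(h\ell)$. The choice $\ell=4/(hI)$ yields $I^3\le32I_4/h^2$. Hence $J_\lambda$ is subharmonic off ${\rm sp}(X)$ for large $h$. Fix such an $h$.

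Suppose that a component of the compact set $\mathbb C\setminus\Omega_\lambda$ misses ${\rm sp}(X)$. It then has a bounded open neighbourhood whose closure misses ${\rm sp}(X)$ and whose boundary lies in $\Omega_\lambda$. By the maximum principle, $J_\lambda<1$ on this neighbourhood. The neighbourhood therefore lies in $\Omega_\lambda$, a contradiction.

*Step 2. Construction of $\mu$.*

Lay $2M+1$ intervals of length $2h$ end to end, with $[-h,h]$ in the middle. Put a semicircle of weight $1-2M\eta$ on the middle interval, and one of weight $\eta$ on each of the others. Let $G_0$ and $I_0$ denote $G$ and $I$ for the semicircle law on $[-h,h]$.

Select some of the contact points $t=\pm3h,\dots,\pm(2M-1)h$, and assign to each a number $\theta_t\in[1/2,2]$. At each selected point, open a gap of length $2d_t$ by moving the outer intervals outwards. Choose $d_t$ so that
$$2\eta\, I_0(h+d_t)=\theta_t-I_0(t).\tag{9}$$
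The right side is positive, since $I_0(t)\le1/(4h^2)$. The function $d\mapsto I_0(h+d)$ decreases continuously from $\infty$ to $0$. So $d_t$ exists, and $d_t\to0$ as $\eta\to0$.

Let $m_t$ be the midpoint of the gap. The contribution of the two adjacent semicircles to $I$ is convex on the gap and symmetric about $m_t$, where it takes the value (9). The middle semicircle contributes $I_0(t)+o(1)$, and the others $O(\eta)$. As $\eta\to0$, therefore,
$$m_t\to t,\qquad I(m_t)\to\theta_t,\qquad\inf_{\rm gap}I\to\theta_t,\qquad \sup|G_X-G_0|\le\frac{8M\eta}h\to0 .\tag{10}$$

*Step 3. Counting.*

Put $g_t=G_0(t)$. It has the sign of $t$, and $|g_t|\le\delta$. Take $\eta$ small.

If $\theta_tu(\lambda g_t)>1$, then (10) gives $J_\lambda>1$ on the whole gap. The two adjacent intervals then lie in one component of $\mathbb C\setminus\Omega_\lambda$.

If $\theta_tu(\lambda g_t)<1$, the whole line $m_t+i\mathbb R$ lies in $\Omega_\lambda$. To see this, fix $y_0>0$ such that $\theta_tu(\lambda G_0(t+iy))<1$ for $|y|\le y_0$. For these $y$, use $I(m_t+iy)\le I(m_t)$ and (10). For $|y|>y_0$, use $u<2$ and $I\le1/(4h^2)+2M\eta/y_0^2<1/2$.

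Provided that no $\theta_tu(\lambda g_t)$ equals one, Step 1 now shows that the number of components is exactly
$$1+\#\{t\text{ selected}:\ \theta_t\,u(\lambda g_t)<1\}.\tag{11}$$

A gap with $\theta_t=1/2$ is counted for both values of $\lambda$. Now take $\theta_t$ strictly between $1/u(g_t)$ and $1/u(ig_t)$. By (8), such a gap is counted only for $\lambda=i$ if $\kappa_nt^n>0$, and only for $\lambda=1$ if $\kappa_nt^n<0$.

Choose $M$ large, and use $\min(k,l)-1$ gaps of the first kind and $|k-l|$ gaps of the second. The required sign is available by hypothesis. Finally, $\mu$ is within $2M\eta$ of the middle semicircle law in total variation. ∎

• *Resonance Scattering Model*

Consider $H+i\gamma\Gamma$, where $\Gamma$ is a Wishart variable with channel ratio $m>0$ and $\gamma\ne0$ is real. Then $\kappa_3(\gamma\Gamma)=m\gamma^3\neq0$. At any fixed coupling, every pair $(k,l)$ is therefore realized by some Hamiltonian $H$. This $H$ differs from a Gaussian one only in an arbitrarily small fraction of its levels, whereas an exactly Gaussian $H$ forces $k=l$.

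The same holds in the f-case of [1], where $\Gamma$ is a projector of trace $m\in(0,1)$, provided $m\ne1/2$. Indeed $\kappa_3(\Gamma)=m(1-m)(1-2m)$.

## 5. Hermitean Case

We turn from the shape of the spectrum to its size. Let $X$ and $Y$ act on their free product Hilbert space [10]. This is the usual setting for norm estimates of free sums; compare [15]. Let $Q_X$ project onto the reduced words that begin with a centered function of $X$, and define $Q_Y$ likewise. Then $Q_X+Q_Y\le1$.

The space factors as $L^2(\mu)\otimes{\rm ran}(1-Q_X)$, where $\mu$ is the law of $X$. On the first factor, $X$ acts by multiplication and $1-Q_X$ projects onto the constants. For $t>\max{\rm sp}(X)$, the Cauchy–Schwarz inequality gives
$$\Big|\int f\,d\mu\Big|^2\le G_X(t)\int(t-x)|f(x)|^2d\mu(x).$$
In operator form this reads
$$X\le t-\frac{1-Q_X}{G_X(t)}.\tag{12}$$

From now on, $X'$ and $Y'$ denote free copies of $X$ and $Y$.

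**Lemma 3.** *Let $X,Y$ be centered, with $\|X+X'\|\le2$ and $\|Y+Y'\|\le2$. Then $\|X\pm Y\|\le1+\sqrt2$ and $\|X+iY\|\le5/2$.*

*Proof.* Apply Lemma 1 to $X+X'$ on $U=\mathbb C\setminus[-2,2]$, where its Green's function has no zeros. By symmetry, $\omega_1=\omega_2=(z+F)/2$, $\phi_1=\phi_2<1$, and $c_1=c_2=c$. Then (5) gives $F'=(1+c)/(1-c)$.

The function $c$ is holomorphic on $U$, with $|c|<1$ and $c=O(z^{-2})$. Write $z=\zeta+1/\zeta$ with $|\zeta|>1$. The Schwarz lemma gives $|c|\le|\zeta|^{-2}$. For real $z>2$ we also have $c\ge0$, so
$$1\le F'(z)\le\frac{\zeta^2+1}{\zeta^2-1}=\frac z{\sqrt{z^2-4}}.$$
Integrating from infinity, where $F-z\to0$, we get
$$\sqrt{z^2-4}\le F(z)\le z\qquad(z>2).\tag{13}$$

On $(2,\infty)$ the function $\omega_1$ is real, avoids ${\rm sp}(X)$, and tends to $+\infty$. It therefore exceeds $\max{\rm sp}(X)$. With $S_X=2Q_X-1$ and $t=\omega_1$, (12) becomes $X\le(z+F(z)S_X)/2$.

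Take a unit vector $\xi$ and put $s=\langle S_X\xi,\xi\rangle\in[-1,1]$. Insert the upper bound in (13) if $s\geq0$ and the lower bound if $s\leq0$, and take the infimum over $z>2$. The same argument applies to $-X$, so
$$|\langle X\xi,\xi\rangle|\le\psi(s),\qquad\psi(s)=\begin{cases}1+s,&s\ge0,\\ \sqrt{1-s^2},&s\le0.\end{cases}\tag{14}$$
The analogous bound holds for $Y$. Since $S_X+S_Y\le0$ and $\psi$ is increasing,
$$|\langle(X\pm Y)\xi,\xi\rangle|\le\psi(s)+\psi(-s)=1+|s|+\sqrt{1-s^2}\le1+\sqrt2 .$$

For the last assertion, note that $\psi(s)\le(5+3s)/4$. Thus $\pm X\le A_X:=(5+3S_X)/4$, which implies
$$2|\langle X\xi,\xi'\rangle|\le\langle A_X\xi,\xi\rangle+\langle A_X\xi',\xi'\rangle$$
for all $\xi,\xi'$. Add the same inequality for $Y$, and use $A_X+A_Y\le5/2$. ∎

## 6. Nonhermitean Radius

Without freeness, $X+iY$ may be nilpotent while $X+Y\neq0$, as two Pauli matrices show. For free variables the two spectra have comparable radii, measured from their centers of mass.

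**Theorem 2.** *Let $X,Y$ be bounded, free, hermitean and centered, and let $r=r(X+iY)$. Then*
$$\|X+X'\|\le2r,\qquad\|Y+Y'\|\le2r,\tag{15}$$
$$(\sqrt2-1)\max_\pm\|X\pm Y\|\ \le\ r\ \le\ \max_\pm\|X\pm Y\|.\tag{16}$$
*The constants in (15) and (16) are optimal. Moreover, $\|X+iY\|\le\frac52r$.*

*Proof.* The spectrum lies in the closure of the numerical range, and $|x+iy|\le\max_\pm|x\pm y|$ for real $x,y$. This gives the upper bound in (16). The lower bound and the last assertion follow from (15) and Lemma 3 by scaling. Optimality is shown in the examples below.

The operators $\pm X+iY$ and $\pm Y+iX$ all have the same spectral radius. So it suffices to prove the operator inequality $X+X'\le2r$.

We may assume that ${\rm sp}(X)$ and ${\rm sp}(Y)$ each have at least three points. Indeed, realize $X$ and $Y$ in free copies of $L^\infty[0,1]$ and approximate them in norm by centered variables with this property. The norm is continuous and the spectral radius is upper semicontinuous, so the inequality passes to the limit.

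On $U=\{|z|>r\}$, the Brown measure representation gives ${\rm Re}(zG_{X+iY}(z))>0$. Hence Lemma 1 applies with $b=iY$. Write $z=x+iy$. Taking the imaginary part of $G_X(\omega_1)=1/F$ and the real part of $G_{iY}(\omega_2)=1/F$ gives
$${\rm Im}\,F=(1+\phi_1)\,{\rm Im}\,\omega_1,\qquad{\rm Re}\,F=(1+\phi_2)\,{\rm Re}\,\omega_2.\tag{17}$$
Put $V=\omega_1-\omega_2$. By Lemma 1,
$$V=O(1/z),\qquad V'=\frac{c_2-c_1}{1-c_1c_2}.\tag{18}$$

*Step 1. At any solution of $V(z)=\bar z$ in $U$, we have $|V'|<1$.*

At such a point (4) gives $\omega_1=x+F/2$ and $\omega_2=iy+F/2$. By (17),
$$(\phi_1-1)\,{\rm Im}\,F=(\phi_2-1)\,{\rm Re}\,F=0.$$
Since $\phi_1\phi_2<1$, the nonzero number $F$ is either real or purely imaginary.

Suppose it is real. Then $\phi_2=1$, the operator $\alpha_1$ is hermitean, and $c_1=\phi_1\in[0,1)$. If $|c_2|=\phi_2$, all the values
$$\frac F{\omega_2-it}-1,\qquad t\in{\rm sp}(Y),$$
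lie on one line through the origin. But ${\rm Re}\,\omega_2\ne0$, so these values are distinct points of a circle, and there are at least three of them. Hence $|c_2|<1$. Since $c_1$ is real, (18) expresses $V'$ as the image of $c_2$ under an automorphism of the unit disc. Thus $|V'|<1$.

If $F$ is imaginary, the same argument applies with the indices exchanged.

*Step 2. The equation $V(z)=\bar z$ has no solution in $U$.*

We count the zeros of $f=\bar z-V$ by the argument principle for harmonic maps, as is done for lens equations in [16]. At each zero the Jacobian $|V'|^2-1$ is negative. So the zeros are isolated and have index $-1$. By (18) they form a bounded set.

Suppose that there is a zero. Choose a circle $|z|=\rho>r$ that contains no zero and has $p\ge1$ zeros outside it. On large circles, $f$ has winding number $-1$. On $|z|=\rho$ its winding number is therefore $p-1$, and that of $zf$ is $p$.

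On this circle, however, $zf=\rho^2-zV(z)$. By (18) the right side is holomorphic outside the circle, including at infinity. Its winding number is minus the number of its zeros there, and so is at most zero. This is a contradiction.

*Step 3. Following the curve on which $\omega_1$ is real.*

Let $U_0=\{z\in U:\phi_2<1\}$. This open set contains all large $z$, and $\omega_1'\neq0$ on it by (5). For large real $t$, let $z(t)$ be the large solution of $\omega_1(z(t))=t$. Continue this curve within $U_0$ to a maximal interval $(t_0,\infty)$.

Since $\omega_1$ avoids ${\rm sp}(X)$, we have $t_0\ge\max{\rm sp}(X)$. Hence $F=1/G_X(t)>0$ along the curve. By (17), ${\rm Re}\,\omega_2>F/2$ there, and so
$$t=x+F-{\rm Re}\,\omega_2<x+F/2.$$
Adding the inequalities (12) for the free pair $X,X'$, we obtain
$$X+X'\le2t-F<2\,{\rm Re}\,z(t).\tag{19}$$

The curve stays bounded as $t\downarrow t_0$, because $\omega_1\to\infty$ at infinity. Let $z_*$ be a limit point.

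If $z_*\in U_0$, the local inverse of $\omega_1$ extends the curve, contrary to maximality. If $z_*\in U\setminus U_0$, then $\phi_2=1$ at $z_*$, and $\omega_1$ and $F$ are real. Equations (4) and (17) then give $\omega_1={\rm Re}\,z_*+F/2$. Hence $V=2\omega_1-z_*-F=\bar z_*$, contrary to Step 2.

Thus $|z_*|=r$, and (19) gives $X+X'\le2r$. ∎

• *Circular Ensemble*

For semicircular $X,Y$ of unit variance, $r=\sqrt2$ and $\|X+X'\|=2\sqrt2$. So (15) is attained. The upper bound in (16) is attained at $Y=0$.

For comparison, let $Y$ be a standard semicircular variable and let $X$ be centered. The inverse of (1) is univalent on $|w|>r$, has the form $w+O(1/w)$, and omits the cuts. The omitted values of such a map lie in $|z|\le2r$ [17]. Conformal mapping thus gives $r\ge\frac12\|X+Y\|$. By (15) the constant $\frac12$ also holds whenever $X$ and $Y$ are centered with the same law. The next example shows that in general it must be lowered to $\sqrt2-1$.

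• *Two Levels with Few Open Channels*

Let $X$ take the values $\pm1$ with equal weights. Let $P$ be a free projector of trace $m<1/2$, and put $Y=2(P-m)$.

The tensor factorization of section 5, applied to $Y$, gives $P(1-Q_Y)P=mP$. A unit vector $\xi$ in the range of $P$ therefore has $\langle Q_X\xi,\xi\rangle\le m$. Since $\|X+X'\|\le2$, (14) yields
$$\|PXP\|\le\psi(2m-1)=2\sqrt{m(1-m)}.$$

For $z\ne\pm1$ we have $(z-X)^{-1}=(z+X)/(z^2-1)$. The operator $z-X-2\lambda P$ is then invertible exactly when $1-2\lambda P(z-X)^{-1}P$ is. Apart from $\pm1$, the spectrum of $X+2\lambda P$ thus consists of the roots of
$$z^2-1=2\lambda(z+c),\qquad c\in{\rm sp}\big(PXP|_{{\rm ran}P}\big).$$
For $\lambda=i$ this equation is $(z-i)^2=2ic$. For $\lambda=1$ it is $(z-1)^2=2+2c$. As $m\to0$, we have $c\to0$ uniformly, so
$$r(X+iY)\to1,\qquad\|X+Y\|\to1+\sqrt2 .$$
The lower bound in (16) is therefore optimal. It is approached at the coupling where the two resonances coalesce.

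## 7. Conclusions

We have determined how far the conformal mapping of [1] extends. If it is to hold for an arbitrary $X$, a nonconstant $Y$ must be Gaussian. For every other such $Y$, the numbers of cuts and islands can differ by any amount. For all centered free pairs the cuts still fix the radius of the islands, up to the optimal factor $1+\sqrt2$. We do not know whether the constant $5/2$ for the norm of $X+iY$ is optimal.

Our statements concern the spectrum of the limiting operator. We have not addressed its equality with the support of the Brown measure, or the convergence of finite $N$ eigenvalues. Each of the islands in Theorem 1 does carry positive Brown mass. The examples with $l>k$, which include the resonance scattering model, therefore also rule out a conformal mapping onto the complement of that support.
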